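\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,url}

\newcommand{\refeqn}[1]{(\ref{eqn:#1})}
\newcommand{\SO}{\ensuremath{\mathsf{SO(3)}}}
\newcommand{\SE}{\ensuremath{\mathsf{SE(3)}}}
\renewcommand{\Re}{\ensuremath{\mathbb{R}}}
\newcommand{\Sph}{\ensuremath{\mathsf{S}}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\avg}[1]{\langle #1\rangle}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{\LARGE \bf
An Exact Disturbance Threshold for Position Tracking of a\\ Rigid-Body Quadrotor with Bounded Thrust and Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle \thispagestyle{empty} \pagestyle{empty}

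\begin{abstract}
This paper studies when a quadrotor with bounded inputs can make its position error arbitrarily small under an arbitrary bounded disturbance force. The vehicle is an ideal rigid body with exact state measurement and no attitude requirement. Its thrust acts along a principal axis and can be changed instantly. Either thrust and moment are limited separately and the moment limit exceeds the disturbance moment, or each rotor is limited and there is no disturbance moment. We find the exact threshold on the size of the force. Below it, a feedback controller drives the error to zero from every initial state, using an angular velocity that grows without bound. Above it, a smooth periodic load forces a positive error, even if it is known in advance. For an axisymmetric vehicle at hover the threshold is explicit, and it is about one third of the weight when the thrust-to-weight ratio is two. In that case we also determine, for small forces and up to constant factors, the best ultimate bound under a limit on the angular velocity.
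\end{abstract}

\section{INTRODUCTION}

A quadrotor unmanned aerial vehicle (UAV) produces force along a single body axis. To resist a sideways gust it must turn, and a bounded moment needs time to turn it. It is therefore not clear how accurately such a vehicle can hold a position.

Geometric tracking control on $\SE$ is developed in~\cite{LLM10}. Lee, Leok, and McClamroch~\cite{LLM11} extend it to disturbance forces and moments of which only a norm bound is known, and they obtain an ultimate bound that can be made as small as desired. Their inputs are unconstrained. Their moment law also contains two derivatives of a computed attitude that depends on the velocity error, so it involves the disturbance force and its derivative. This leaves open whether arbitrary accuracy is possible with bounded actuators and with state measurements alone.

Later work removes several other restrictions. Hybrid controllers give global tracking~\cite{Cas15,Nal17}, recently with saturation of both thrust and moment and with robustness to small perturbations~\cite{Mar26}. Prescribed error bounds under unknown disturbances are obtained in~\cite{Lap22}, under conditions on the tilt and the thrust along the solution and without input limits. Practical tracking through free fall is obtained in~\cite{Wil26} without an upper bound on the thrust, where it is also shown that some commands cannot be reproduced identically. The classical approach to almost disturbance decoupling~\cite{Mar89} likewise relies on large inputs. These works do not identify the best accuracy that given actuators allow.

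Spinning vehicles have been studied for other purposes. Rotating hover solutions permit flight with fewer rotors~\cite{Mue16}, and added angular momentum reduces the sensitivity to disturbance moments~\cite{Buc19}. Modulating a motor once per revolution provides steering without further actuators~\cite{Pau13,Pic17}. We borrow this idea of modulation.

In this paper, we add actuator limits to the model of~\cite{LLM11} and optimize over all causal controllers. The thrust axis is assumed to be a principal axis, and the attitude is left free. Suppose that thrust and moment are limited separately, and that the moment limit exceeds the disturbance moment. We show that a number $\delta^*$, independent of the moment limit, decides the question. Forces with a bound below $\delta^*$ can be rejected asymptotically, from every initial state, by modulating the thrust along a torque-free motion that is run faster and faster. For a bound above $\delta^*$, no maneuver of any kind gives arbitrary accuracy, even with foreknowledge of the disturbance. The same threshold holds for limits on individual rotors when there is no disturbance moment.

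We then restrict the angular velocity to be ultimately at most $\omega$. For an axisymmetric vehicle at hover, the best ultimate bound is of the order
\begin{align*}
g\min\Big\{\frac{\eta^2}{\alpha}+\frac{\eta^3}{\omega^2},\ \frac{\sqrt\eta}{\omega^2}\Big\},
\end{align*}
where $\eta$ is the ratio of the force bound to the weight, assumed small, and $\alpha$ is the available angular acceleration. The first expression is attained by tilting against the disturbance and the second by steady coning.

Section~\ref{sec:model} states the problem, and Section~\ref{sec:free} defines $\delta^*$. The threshold is established in Section~\ref{sec:track} and the rate-limited bound in Section~\ref{sec:rate}. Section~\ref{sec:num} gives numerical values. All proofs are in the Appendix.

\section{QUADROTOR DYNAMICS AND ACTUATOR LIMITS}\label{sec:model}

We use the following notation.
\begin{center}
\begin{tabular}{lp{4.6cm}}
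$m$, $g$ & mass and gravitational acceleration\\
$J=\diag(J_1,J_2,J_3)$ & inertia matrix in the body frame\\
$x,v\in\Re^3$ & inertial position and velocity\\
$R\in\SO$, $\Omega\in\Re^3$ & attitude and body angular velocity\\
$b=Re_3\in\Sph^2$ & thrust axis\\
$f\in\Re$, $M\in\Re^3$ & total thrust and body moment
\end{tabular}
\end{center}
With $\hat y z=y\times z$, the model of~\cite{LLM11} is
\begin{gather}
\dot x=v,\qquad m\dot v=mge_3-fb+\Delta_x,\label{eqn:trans}\\
\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M+\Delta_R.\label{eqn:rot}
\end{gather}
The disturbances are arbitrary measurable functions with $\|\Delta_x\|\le\delta_x$ and $\|\Delta_R\|\le\delta_R$, where $\delta_x>0$ and $\delta_R\ge0$.

Let $\Ball(r)\subset\Re^3$ be the closed ball of radius $r$ about the origin. An input $(f,M)$ is \emph{admissible} if it is measurable and takes values in a given set $\U$. We assume throughout that
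\begin{gather}
[\sigma,F-\sigma]\times\Ball(M_0)\subset\U\subset[0,F]\times\Ball(\bar M),\label{eqn:U}
\end{gather}
where $0\le\sigma<F/2$ and $\delta_R<M_0\le\bar M$. There are two main examples.
\begin{itemize}
\item \emph{Separate limits.} If $\U=[0,F]\times\Ball(\bar M)$ with $\bar M>\delta_R$, then \refeqn{U} holds with $\sigma=0$.
\item \emph{Rotor limits.} Suppose that each rotor thrust $f_i$ must lie in $[0,F/4]$. Let $d$ be the arm length and $c_{\tau f}$ the ratio of rotor torque to rotor thrust. Inverting the allocation matrix of~\cite{LLM11} gives $|4f_i-f|\le\kappa_0\|M\|$, where $\kappa_0=(4d^{-2}+c_{\tau f}^{-2})^{1/2}$. Thus \refeqn{U} holds for every $\sigma\in(\kappa_0\delta_R,F/2)$, with $M_0=\sigma/\kappa_0$.
\end{itemize}

Let $\W\subset\Re^3$ be a nonempty compact convex set. A position command $x_d$ is \emph{admissible} if $\dot x_d$ is Lipschitz and $mge_3-m\ddot x_d\in\W$ almost everywhere. The case $\W=\{mge_3\}$ is called \emph{hover}. Put
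\begin{align*}
H(u)=\max_{w\in\W}u\cdot w,\qquad B=\max_{w\in\W}\|w\|,
\end{align*}
and assume $B<F$. The errors $e_x=x-x_d$ and $e_v=v-\dot x_d$ satisfy
\begin{align}
m\dot e_v=W-fb,\qquad W=mge_3-m\ddot x_d+\Delta_x.\label{eqn:ev}
\end{align}
We call $W$ the \emph{load}.

A \emph{causal controller} assigns an admissible input to each initial state, command, and pair of disturbances, in such a way that the input on $[0,t]$ depends only on the data on $[0,t]$. The \emph{optimal ultimate bound} is
\begin{align}
\E=\inf\ \sup\ \limsup_{t\to\infty}\|e_x(t)\|.\label{eqn:E}
\end{align}
The infimum is over causal controllers, and the supremum is over all initial states, admissible commands, and disturbances. This class allows the disturbance to be measured. The controllers that we construct use only the state, $x_d$, and $\dot x_d$.

We write $s_+=\max\{s,0\}$, and $\sat(y)=y/\max\{1,\|y\|\}$ for a scalar or a vector $y$.

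\section{FREE MOTIONS AND THE THRESHOLD}\label{sec:free}

\subsection{Averaged Thrust}

When $\Omega\neq0$, define
\begin{align}
\rho=\|J\Omega\|,\quad q=\frac{J\Omega}{\rho},\quad n=Rq,\quad h=q\cdot J^{-1}q.\label{eqn:q}
\end{align}
A \emph{free motion} is a solution of \refeqn{rot} with $M=\Delta_R=0$ and $\Omega\ne0$. It conserves $\rho$, $n$, and $h$. We call it \emph{regular} if two of the $J_i$ coincide or if $h\notin\{1/J_1,1/J_2,1/J_3\}$.

Along a regular free motion, $b(t)$ is quasi-periodic (Appendix~\ref{app:free}). Its time averages therefore define a probability measure $\mu$ on $\Sph^2$, called its \emph{occupation measure}. The mean forces obtained by modulating the thrust along this motion form the set
\begin{align*}
Z(\mu)=\Big\{\int f(b)\,b\,d\mu\ \Big|\ 0\le f(b)\le F\Big\}.
\end{align*}
This compact convex set is a zonoid~\cite{Bol69}, and its support function is $F\int(u\cdot b)_+d\mu$. For any probability measure $\mu$ on $\Sph^2$, let
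\begin{align}
r(\mu)=\min_{u\in\Sph^2}\Big\{F\int(u\cdot b)_+\,d\mu-H(u)\Big\}.\label{eqn:r}
\end{align}
Then $Z(\mu)$ contains every possible load exactly when $\delta_x\le r(\mu)$. The \emph{threshold} is
\begin{align}
\delta^*=\max\big\{0,\ \sup_\mu r(\mu)\big\},\label{eqn:dstar}
\end{align}
where $\mu$ ranges over the occupation measures of regular free motions. It depends only on $F$, $\W$, and the ratios of the $J_i$.

\subsection{Value of the Threshold}

\begin{prop}{(Properties of the Threshold)}\label{prop:value}
\begin{itemize}
\item[(i)] We have $\delta^*\le F/4$ and $\delta^*<F-B$.
\item[(ii)] At hover, $\delta^*>0$ if $J_3$ is strictly larger, or strictly smaller, than both $J_1$ and $J_2$.
\item[(iii)] At hover, if $J_1=J_2$, then $\delta^*$ is the positive number
\end{itemize}
\begin{align}
\frac F\pi\max_{\theta}\min_{\phi}
\sqrt{\sin^2\theta\sin^2\phi+\Big(\phi\cos\theta-\frac{\pi mg}{F}\Big)^2},\label{eqn:formula}
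\end{align}
where $0\le\theta\le\arccos(mg/F)$ and $0\le\phi\le\pi$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:value}.
\end{proof}

In (iii), the optimal free motion sweeps the thrust axis around a vertical cone of half-angle $\theta$. The set $Z(\mu)$ is then the solid obtained by revolving one arch of a sine curve about its base.

\section{POSITION TRACKING WITH BOUNDED INPUTS}\label{sec:track}

\subsection{Attitude Controller}

The controller contains a copy of the rigid body,
\begin{gather}
\dot R_d=R_d\hat\Omega_d,\qquad J\dot\Omega_d+\Omega_d\times J\Omega_d=M_d,\label{eqn:copy}
\end{gather}
which starts at the measured state $(R(0),\Omega(0))$. Its input satisfies $\|M_d\|\le M_*=\frac12(M_0-\delta_R)$. Let $b_d=R_de_3$. As in~\cite{LLM11}, define
\begin{align*}
e_R=\tfrac12(R_d^TR-R^TR_d)^\vee,\qquad e_\Omega=\Omega-R^TR_d\Omega_d,
\end{align*}
where $\vee$ inverts the hat map. The derivative $\dot e_R=\frac12(\mathrm{tr}[R^TR_d]I-R^TR_d)e_\Omega$ is a function of the state. With $e_A=e_\Omega+e_R$ and $\epsilon(t)=\epsilon_0e^{-t/4}$, the moment is
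\begin{align}
M&=\Omega\times J\Omega-J(\hat\Omega R^TR_d\Omega_d-R^TR_d\dot\Omega_d)\nonumber\\
&\quad-J\dot e_R-Je_A-\delta_R\sat(Je_A/\epsilon).\label{eqn:M}
\end{align}
This is a variant of the attitude law of~\cite{LLM11}, with the shrinking boundary layer suggested there; see also~\cite{Cor81}. Starting a nominal model at the measured state is familiar from integral sliding mode control~\cite{Utk96}.

\begin{prop}{(Attitude Tracking with a Bounded Moment)}\label{prop:att}
Suppose that $\epsilon_0>0$ is sufficiently small, depending on $J$, $M_*$, and $\|\Omega(0)\|$. Then, for every $\Delta_R$ and all $t\ge0$, the law \refeqn{M} satisfies
\begin{align*}
\|M\|\le M_0,\qquad \|R-R_d\|+\|e_\Omega\|\le\frac{9\epsilon(t)}{\min_iJ_i}.
\end{align*}
\end{prop}
\begin{proof}
See Appendix~\ref{app:att}.
\end{proof}

Three maneuvers of \refeqn{copy} are available for any $M_*>0$.
\begin{itemize}
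\item \emph{Braking.} The input $M_d=-M_*J\Omega_d/\|J\Omega_d\|$ reduces $\|J\Omega_d\|$ at the rate $M_*$, so it stops the copy in finite time.
\item \emph{Slewing.} A sufficiently slow rotation about a fixed axis connects any two attitudes, from rest to rest, in a time $T_0$ that depends only on $J$ and $M_*$.
\item \emph{Spinning up.} Let $(R_0(s),\Omega_0(s))$ be a free motion with $\rho=1$. The curve $R_d(t)=R_0(s(t))$ solves \refeqn{copy} with
\begin{align}
\Omega_d=\dot s\,\Omega_0,\qquad M_d=\ddot s\,J\Omega_0.\label{eqn:spin}
\end{align}
It is feasible whenever $|\ddot s|\le M_*$, however large $\dot s$ is.
\end{itemize}

\subsection{Position Controller}

The thrust is
\begin{align}
f&=\frac F2+\Big(\frac F2-\sigma\Big)\sat\Big(\frac{e_B\cdot b}{\epsilon}\Big),\label{eqn:f}\\
e_B&=e_v+c\sat(\lambda e_x/c),\label{eqn:eB}
\end{align}
where $c$ and $\lambda$ are positive constants. Outside a thin layer, the thrust is high when it reduces $\|e_B\|$ and low otherwise. The nesting of saturations follows~\cite{Tee92}. By \refeqn{U} and Proposition~\ref{prop:att}, the pair \refeqn{M}, \refeqn{f} is admissible.

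When $\delta_x<\delta^*-\sigma$, the attitude command is chosen as follows. Take a regular free motion $R_0$ with $\rho=1$ and $r(\mu)>\delta_x+\sigma$. Brake, and slew to $R_0(0)$, arriving at a time $t_0$. Then set
\begin{align}
R_d(t)=R_0\big(\tfrac12M_*(t-t_0)^2\big),\qquad t\ge t_0.\label{eqn:Rd}
\end{align}
The main result is that no other strategy attains arbitrary accuracy beyond $\delta^*$.

\begin{prop}{(Threshold for Disturbance Rejection)}\label{prop:main}
Under the assumptions of Section~\ref{sec:model}, the following hold.
\begin{itemize}
\item[(i)] Suppose that $\delta_x<\delta^*-\sigma$. There are $c,\lambda>0$ for which the controller \refeqn{M}, \refeqn{f}, \refeqn{Rd} gives $(e_x,e_v)\to0$ for every initial state, admissible command, and pair of disturbances. In particular, $\E=0$.
\item[(ii)] Suppose that $\delta_x>\delta^*$. There are a constant $\epsilon_*>0$, a smooth periodic force $\Delta_x$, and an admissible command with smooth acceleration of the same period, with the following property. For $\Delta_R=0$, every initial state, and every admissible input, causal or not, $\|e_x\|\ge\epsilon_*$ at some time in each period. In particular, $\E>0$.
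\item[(iii)] If $\delta_x<F-B-\sigma$, then $\E<\infty$. If $\delta_x\ge F-B$, then $\E=\infty$.
\end{itemize}
Consequently, for separate limits with $\delta_R<\bar M$, and for rotor limits with $\delta_R=0$,
\begin{align}
\begin{cases}
\E=0&\text{if }\delta_x<\delta^*,\\
0<\E<\infty&\text{if }\delta^*<\delta_x<F-B,\\
\E=\infty&\text{if }\delta_x\ge F-B.
\end{cases}\label{eqn:three}
\end{align}
\end{prop}
\begin{proof}
See Appendices~\ref{app:suff} and~\ref{app:nec}. Equation \refeqn{three} follows because $\sigma$ is zero, or arbitrarily small, in these two cases.
\end{proof}

By Proposition~\ref{prop:value}, the middle range in \refeqn{three} is never empty. Increasing a finite moment limit does not shrink it. The reason is that a very small error requires the load to be balanced over very short intervals, and on such intervals a bounded moment cannot improve on free motion.

Two cases are not decided. One is $\delta_x=\delta^*$. The other concerns rotor limits with $0<\kappa_0\delta_R<F/2$, where each of the two transitions is located only to within $\kappa_0\delta_R$. We also emphasize that (i) is a statement about the ideal model. The gain $1/\epsilon$, the angular velocity, and the frequency of the thrust modulation all grow without bound, and rotor dynamics, rotational drag, and measurement noise are not modeled.

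\section{POSITION TRACKING WITH BOUNDED\\ ANGULAR VELOCITY}\label{sec:rate}

For $\omega>0$, define $\E(\omega)$ as in \refeqn{E}, with the infimum restricted to causal controllers for which every solution satisfies $\limsup_{t\to\infty}\|\Omega\|\le\omega$. Let
\begin{align*}
\eta=\frac{\delta_x}{mg},\qquad \alpha=\frac{\bar M}{J_1}.
\end{align*}

\begin{prop}{(Optimal Ultimate Bound under a Rate Limit)}\label{prop:rate}
Consider hover with $J_1=J_2$ and $\sigma<mg<F-\sigma$. There are positive constants $\eta_0,C_1,C_2$, depending only on $F/mg$, $\sigma/mg$, $J_3/J_1$, and $\bar M/(M_0-\delta_R)$, such that
\begin{align}
C_1\le\frac{\E(\omega)}{g\min\big\{\eta^2/\alpha+\eta^3/\omega^2,\ \sqrt\eta/\omega^2\big\}}\le C_2\label{eqn:law}
\end{align}
for all $0<\eta\le\eta_0$ and all $\alpha,\omega>0$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

There are thus three ranges of the rate limit.
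\begin{center}
\begin{tabular}{lll}
rate limit & order of $\E(\omega)$ & strategy\\\hline
$\omega^2\le\alpha\eta$ & $g\eta^3/\omega^2$ & tilting\\
$\alpha\eta\le\omega^2\le\alpha\eta^{-3/2}$ & $g\eta^2/\alpha$ & tilting\\
$\alpha\eta^{-3/2}\le\omega^2$ & $g\sqrt\eta/\omega^2$ & coning
\end{tabular}
\end{center}
Throughout the middle range, a higher rate limit improves the accuracy by at most a constant factor. Since $\E(\omega)>0$ for every $\omega$, the convergence in Proposition~\ref{prop:main}(i) cannot be obtained here under any fixed rate limit.

\section{NUMERICAL EXAMPLES}\label{sec:num}

The following rounded values are evaluations of \refeqn{formula}. They apply to an axisymmetric vehicle at hover, in either of the cases covered by \refeqn{three}.
\begin{center}
\begin{tabular}{cccc}
$F/mg$ & $\delta^*/mg$ & $(F-B)/mg$ & optimal $\theta$\\\hline
$1.5$ & $0.14$ & $0.5$ & $28^\circ$\\
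$2$ & $0.33$ & $1$ & $37^\circ$\\
$3$ & $0.70$ & $2$ & $48^\circ$
\end{tabular}
\end{center}

The examples of~\cite{LLM11} use $m=4.34\,\mathrm{kg}$ and $\delta_x=4.34\,\mathrm N$, and their $J_1$ and $J_2$ differ by about three percent. Take these two moments to be equal, and impose separate limits with $\bar M>\delta_R$. A bounded hovering error then requires $F$ to exceed about $1.10\,mg$. An arbitrarily small one requires about $1.38\,mg$, however large $\bar M$ is.

\appendix

\subsection{Properties of Free Motions}\label{app:free}
\setcounter{paragraph}{0}

Throughout the Appendix, $C$ denotes a positive constant that may change from line to line. Let $X(q)=q\times J^{-1}q$. If $\Delta_R=0$ and $\|M\|\le\bar M$, the variables \refeqn{q} satisfy $|\dot\rho|\le\bar M$ and
\begin{align}
\dot R=\rho R(J^{-1}q)^\wedge,\quad \dot q=\rho X(q)+\frac1\rho(I-qq^T)M.\label{eqn:qdot}
\end{align}
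Since $n$ and $h$ are conserved when $M=0$,
\begin{align}
\|\dot n\|+|\dot h|\le C/\rho.\label{eqn:slow}
\end{align}
Let $\Tor^2=(\Re/2\pi\mathbb Z)^2$. The angle variables in the next lemma are classical~\cite{Fas96}. We construct them in order to obtain an estimate that is uniform in the spin rate.

\begin{lem}\label{lem:free}
Let $y_*=(R_*,q_*)$ be the initial value of a regular free motion. There are a neighborhood $N$ of $y_*$ in $\SO\times\Sph^2$ and continuous maps $\beta:N\times\Tor^2\to\Sph^2$, $\nu:N\to\Re^2\setminus\{0\}$ with the following properties. The free motion with $(R,q)(0)=y\in N$ and $\rho=\rho_0$ is regular, and its thrust axis is $\beta(y,\rho_0\nu(y)t)$. For all sufficiently large $\rho_0$, any solution with the same initial state, $\Delta_R=0$, and $\|M\|\le\bar M$ satisfies
\begin{align}
\|b(t)-\beta(y,\rho_0\nu(y)t)\|\le C(t^2+1/\rho_0)\label{eqn:shadow}
\end{align}
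on $[0,1]$, with $C$ independent of $y$, $\rho_0$, and $M$.
\end{lem}

\paragraph{Two Equal Moments}
Write $J^{-1}=\lambda_1I+\lambda_2aa^T$, where $a$ is a unit vector and $\lambda_1>0$. Let $L=RJ\Omega$ and $p=a\cdot J\Omega$. Then
\begin{align*}
\dot R=\lambda_1\hat LR+\lambda_2pR\hat a,\qquad \dot L=RM,\qquad \dot p=a\cdot M.
\end{align*}
Hence the derivative of
\begin{align*}
\exp(-t\lambda_1\hat L(0))\,R(t)\exp(-t\lambda_2p(0)\hat a)
\end{align*}
has norm at most $Ct$, and it vanishes when $M=0$. The lemma holds with $\beta(y,\theta)=\exp(\theta_1\hat n)R\exp(\theta_2\hat a)e_3$ and $\nu(y)=(\lambda_1,\lambda_2\,a\cdot q)$.

\paragraph{Distinct Moments}
The point $q_*$ lies on a regular level of $h$. It is therefore contained in an annulus of periodic orbits of $X$, with smooth coordinates $(h,\theta_1)$ in which $X=\nu_1(h)\partial_{\theta_1}$ and $\nu_1>0$.

The annulus omits a point of the sphere, so there is a smooth map $Q(q)\in\SO$ on it with $Q(q)q=e_3$. Choose also a smooth map $P(n)\in\SO$ near $R_*q_*$ with $P(n)e_3=n$. Then
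\begin{align*}
R=P(n)\exp(\psi\hat e_3)Q(q)
\end{align*}
defines an angle $\psi$. Along a free motion, $\hat\Omega=\dot\psi\hat q+Q^T\dot Q$. Thus $\dot\psi=\rho A(h,\theta_1)$ for a smooth function $A$. Let $\nu_2(h)$ be the mean of $A$ over $\theta_1$, and put
\begin{align*}
\theta_2=\psi-\frac1{\nu_1(h)}\int_0^{\theta_1}\big(A(h,s)-\nu_2(h)\big)\,ds.
\end{align*}
Now $(n,h,\theta)$ are smooth coordinates near an invariant torus through $y_*$, and free motions satisfy $\dot\theta=\rho\nu(h)$. Define $\beta(y,\theta)$ as the thrust axis at the point obtained from $y$ by adding $\theta$ to its two angles.

For a controlled solution with large $\rho_0$, \refeqn{slow} shows that $n$ and $h$ change by $O(1/\rho_0)$ on $[0,1]$. If $N$ is small, the solution stays in a fixed compact part of the coordinate domain. There \refeqn{qdot} gives $\dot\theta=\rho\nu(h)+O(1/\rho_0)$, and $\rho\nu(h)$ has a derivative bounded independently of $\rho_0$. Therefore
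\begin{align*}
\theta(t)=\theta(0)+\rho_0\nu(h(0))t+O(t^2+1/\rho_0).
\end{align*}
This gives \refeqn{shadow} and proves the lemma.

\paragraph{Time Averages}
For $\nu\in\Re^2$, let $m_\nu$ be the Haar probability measure on the closure of the line $\{\nu t\}$ in $\Tor^2$. Its Fourier coefficient at $j\in\mathbb Z^2$ is $1$ if $j\cdot\nu=0$, and $0$ otherwise. For continuous $G$, the average of $G(\nu t)$ over an interval of length $S$ tends to $\int G\,dm_\nu$ as $S\to\infty$, uniformly in the position of the interval. This is immediate for characters, and it follows in general by uniform approximation. The occupation measure of a regular free motion is thus the image of $m_{\nu(y)}$ under $\beta(y,\cdot)$.

We also use two properties of $r$. It is weakly continuous, because $(u\cdot b)_+$ is Lipschitz in $u$ uniformly in $b$. Next, since $H(u)+H(-u)\ge0$, every line through the origin contains a unit vector with $H(u)\ge0$. In particular, $r(\mu)\le0$ if $\mu$ is supported on a plane through the origin.

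\subsection{Proof of Proposition \ref{prop:value}}\label{app:value}
\setcounter{paragraph}{0}

\paragraph{Upper Bounds}
The mean of $(u\cdot b)_+$ over $u\in\Sph^2$ is $1/4$, and the mean of $H$ is nonnegative. Hence $r\le F/4$. Choose $u\in\Sph^2$ with $H(u)=B$. Then $r(\mu)<F-B$ unless $\mu$ is the point mass at $u$, and for that measure $r(\mu)\le0<F-B$. Since $r$ attains its maximum on the weakly compact set of probability measures, (i) follows.

\paragraph{Positivity}
Under the hypothesis of (ii), $e_3$ is surrounded by small periodic orbits of $X$. Along a corresponding regular free motion, $n\cdot b=e_3\cdot q$ stays close to $1$, and $\|\dot b\|=\|\Omega\times e_3\|$ is bounded away from zero. The curve $b(t)$ cannot lie on a great circle, since it would then travel all the way around it. So, for each unit vector $u$, the quasi-periodic function $|u\cdot b(t)|$ is not identically zero and has positive mean.

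Take the orbit so small that $\|\int b\,d\mu\|>mg/F$. After rotating the motion, $f_0\int b\,d\mu=mge_3$ for some $f_0\in(0,F)$. The expression minimized in \refeqn{r} is then at least $\min\{f_0,F-f_0\}\int|u\cdot b|\,d\mu>0$. This proves (ii).

\paragraph{The Zonoid of a Cone}
If $J_1=J_2$, free motions satisfy $\dot b=(\rho/J_1)\,n\times b$. The occupation measures are therefore the uniform measures on circles, with any axis and any half-angle $\theta\in[0,\pi/2]$.

Take the axis to be $e_3$. Among thrust profiles with mean $F\phi/\pi$, a given horizontal component is maximized by $f=F$ on an arc of length $2\phi$ centered on that direction, and $f=0$ elsewhere. By rotational symmetry and convexity, $Z(\mu)=Z_{\sin\theta,\cos\theta}$, where
\begin{align*}
Z_{s,c}=\bigcup_{0\le\phi\le\pi}\Big\{\Big(y,\frac{Fc\phi}{\pi}\Big)\ \Big|\ y\in\Re^2,\ \|y\|\le\frac{Fs\sin\phi}{\pi}\Big\}.
\end{align*}
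This set contains $mge_3$ exactly when $Fc\ge mg$. Thus \refeqn{formula} is the largest radius of a ball about $mge_3$ contained in the zonoid of a vertical cone. It is positive because $F>mg>0$.

\paragraph{Optimality of a Vertical Axis}
It remains to show that tilting the axis does not help. Suppose that $p+\Ball(\delta)\subset Z_{s,c}$, where $\delta>0$, $(s,c)=(\sin\theta,\cos\theta)$, $p=(p_1,0,p_3)$, $p_1\ge0$, and $\|p\|=mg$. We find a vertical cone whose zonoid contains $mge_3+\Ball(\delta)$.

The set $Z_{s,c}$ lies in the solid cone of half-angle $\theta<\pi/2$. Hence $p_3>0$ and $\theta_1+\theta_2\le\theta$, where $\theta_1=\arcsin(p_1/\|p\|)$ and $\theta_2=\arcsin(\delta/\|p\|)$. Since $\sin^2(\theta_1+\theta_2)\ge\sin^2\theta_1+\sin^2\theta_2$ in this range,
\begin{align*}
s^2\ge(p_1^2+\delta^2)/\|p\|^2.
\end{align*}
By symmetry and convexity, $Z_{s,c}$ contains the sum of $p_3e_3+\Ball(\delta)$ and the horizontal disk of radius $p_1$. It therefore contains the ellipsoid about $p_3e_3$ with semi-axes $(\delta+p_1,\delta+p_1,\delta)$. A horizontal contraction gives
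\begin{align*}
p_3e_3+\Ball(\delta)\subset Z_{s',c},\qquad s'=s\delta/(\delta+p_1).
\end{align*}
Let $\tau=(s'^2+c^2)^{1/2}$. The identity
\begin{align*}
(p_1^2+\delta^2)(p_1^2+2p_1\delta)=p_1^2(p_1+\delta)^2+2p_1\delta^3
\end{align*}
shows that
\begin{align*}
1-\tau^2=s^2\,\frac{p_1^2+2p_1\delta}{(p_1+\delta)^2}\ge\frac{p_1^2}{\|p\|^2}.
\end{align*}
Consequently $1\le\|p\|/p_3\le1/\tau$. The set $\tau^{-1}Z_{s',c}=Z_{s'/\tau,c/\tau}$ is the zonoid of a vertical cone. It is convex and contains the origin, so it contains $(\|p\|/p_3)Z_{s',c}$, and hence $mge_3+\Ball(\delta)$. This proves (iii).

\subsection{Proof of Proposition \ref{prop:att}}\label{app:att}

Substituting \refeqn{M} into \refeqn{rot}, we find that $y=Je_A$ satisfies
\begin{align*}
\dot y=-y-\delta_R\sat(y/\epsilon)+\Delta_R,\qquad y(0)=0.
\end{align*}
When $\|y\|\ge\epsilon$, we have $\frac d{dt}\|y\|\le-\epsilon<\dot\epsilon$. Hence $\|y\|\le\epsilon$, and $\|e_A\|\le\tilde\epsilon$, where $\tilde\epsilon=\epsilon/\min_iJ_i$.

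Let $\vartheta$ be the rotation angle of $R_d^TR$. Then $\|e_R\|=\sin\vartheta$ and $\frac d{dt}(1-\cos\vartheta)=e_R\cdot e_\Omega$~\cite{LLM11}. For $0<\vartheta\le\pi/2$, this gives
\begin{align*}
\dot\vartheta\le-\sin\vartheta+\tilde\epsilon\le-2\vartheta/\pi+\tilde\epsilon.
\end{align*}
Take $4\tilde\epsilon(0)<\pi/2$. At $\vartheta=4\tilde\epsilon$, the right side is less than $-\tilde\epsilon=\frac d{dt}(4\tilde\epsilon)$. As $\vartheta(0)=0$, it follows that $\|R-R_d\|\le\vartheta\le4\tilde\epsilon$ and $\|e_\Omega\|\le5\tilde\epsilon$.

Finally, $\|J\Omega_d\|\le\|J\Omega(0)\|+M_*t$. Without its last term, the right side of \refeqn{M} therefore differs from $M_d$ by at most
\begin{align*}
C(1+\|\Omega_d\|^2+\|\dot\Omega_d\|)\epsilon\le C(1+\|\Omega(0)\|+t)^2\epsilon_0e^{-t/4}.
\end{align*}
For small $\epsilon_0$, this is at most $M_*$ for all $t$. Then $\|M\|\le2M_*+\delta_R=M_0$.

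\subsection{Proof of Proposition \ref{prop:main}, Parts (i) and (iii)}\label{app:suff}
\setcounter{paragraph}{0}

We first show that the thrust law works whenever the thrust axis is well placed on average. We then verify this condition for two attitude commands. The laws \refeqn{M} and \refeqn{f} are locally Lipschitz in the state and the inputs are bounded, so solutions exist for all time.

Let $\Phi(s)=Fs_+-\sigma|s|$. This function is positively homogeneous and has Lipschitz constant at most $F$. The law \refeqn{f} satisfies
\begin{align}
f\,e_B\cdot b\ge\Phi(e_B\cdot b)-F\epsilon.\label{eqn:fPhi}
\end{align}

\begin{lem}\label{lem:thrust}
Let $B+\delta_x\le F$, $0<\gamma\le F$, and $T\ge0$. There are $c,\lambda,K>0$, depending only on $m,F,\gamma,T$, with the following property. Suppose that a solution of \refeqn{ev}, \refeqn{f} admits times $t_j\uparrow\infty$, with $T_j=t_{j+1}-t_j$ and $\limsup T_j\le T$, such that $p_j=e_B(t_j)$ satisfies
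\begin{align}
\frac1{T_j}\int_{t_j}^{t_{j+1}}\Phi(p_j\cdot b)\,dt\ge H(p_j)+(\delta_x+\gamma)\|p_j\|\label{eqn:window}
\end{align}
for all large $j$. Then $\limsup\|e_x\|\le KT/\lambda$ and $\limsup\|e_v\|\le2KT$.
\end{lem}

\paragraph{Averaged Lyapunov Estimate}
Suppose that a function $y$ satisfies, for large $t$,
\begin{align*}
m\dot y=W-fb+D,\quad\|D\|\le\gamma/2,\quad\|y-e_B\|\le a.
\end{align*}
Then $\|\dot y\|\le3F/m$. On $[t_j,t_{j+1}]$, both $y$ and $e_B$ are within $2a+3FT_j/m$ of $p_j$. By \refeqn{fPhi},
\begin{align*}
m\,y\cdot\dot y&\le H(p_j)+(\delta_x+\gamma/2)\|p_j\|-\Phi(p_j\cdot b)\\
&\quad+C(a+T_j+\epsilon(t_j)),
\end{align*}
where $C$ depends only on $m$ and $F$. Write $y_j=y(t_j)$. Integrating and using \refeqn{window}, we get
\begin{align*}
\frac{m(\|y_{j+1}\|^2-\|y_j\|^2)}{2T_j}\le-\frac\gamma2\|y_j\|+C(a+T_j+\epsilon(t_j)).
\end{align*}
Fix $Y>2C(a+T)/\gamma$. For large $j$, the right side is at most a fixed negative number whenever $\|y_j\|>Y$. Since $\sum T_j=\infty$, the sequence $\|y_j\|$ drops to $Y$ or below for arbitrarily large $j$. It can increase only from such a value, and $y$ changes by at most $3FT_j/m$ on one interval. Hence
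\begin{align}
\limsup_{t\to\infty}\|y\|\le K(a+T),\label{eqn:ybound}
\end{align}
where $K$ depends only on $m$, $F$, and $\gamma$.

\paragraph{Position Error}
Choose $c=KT+1$ and $\lambda=\gamma/(4mK(c+T))$. Apply \refeqn{ybound} with $y=e_v$, $a=c$, and $D=0$. It shows that eventually $\|e_v\|\le2K(c+T)$. Since $\sat$ has Lipschitz constant one, the function $D=m\frac d{dt}(c\sat(\lambda e_x/c))$ then satisfies $\|D\|\le m\lambda\|e_v\|\le\gamma/2$.

A second application, with $y=e_B$ and $a=0$, gives $\limsup\|e_B\|\le KT<c$. Lemma~\ref{lem:thrust} now follows from
\begin{gather*}
\tfrac d{dt}\|e_x\|\le-\min\{c,\lambda\|e_x\|\}+\|e_B\|,\\
\|e_v\|\le\|e_B\|+\lambda\|e_x\|.
\end{gather*}

\paragraph{Convergence}
Under the hypothesis of (i), let $3\gamma=r(\mu)-\delta_x-\sigma>0$. Note that $B+\delta_x<F$ by Proposition~\ref{prop:value}, and that $\Phi(s)\ge Fs_+-\sigma$ for $|s|\le1$. By Appendix~\ref{app:free}, there is an $S>0$ such that the average of $\Phi(u\cdot R_0(s)e_3)$ over every interval of length $S$ is at least $H(u)+\delta_x+2\gamma$. One $S$ serves for all $u\in\Sph^2$, by compactness and the Lipschitz dependence on $u$.

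Let $s(t)=\frac12M_*(t-t_0)^2$, and define $t_j$ by $s(t_j)=jS$. Then $t_j\to\infty$ and $T_j\to0$. On $[t_j,t_{j+1}]$, the ratio of the largest to the smallest value of $\dot s$ is $\sqrt{1+1/j}$. Averages in $t$ and in $s$ therefore differ by $o(1)$, uniformly in $u$. Also $b-b_d\to0$ by Proposition~\ref{prop:att}. So \refeqn{window} holds for large $j$, and Lemma~\ref{lem:thrust} with $T=0$ proves (i).

\paragraph{Boundedness}
For the first claim of (iii), let $3\gamma=F-B-\sigma-\delta_x>0$ and $T=2FT_0/\gamma$. Brake the copy, finishing at a time $t_0$, and let $t_j=t_0+jT$. At each $t_j$ with $p_j\neq0$, slew to an attitude with $b_d=p_j/\|p_j\|$, and rest there until $t_{j+1}$. The average of $\Phi(p_j\cdot b_d)$ over $[t_j,t_{j+1}]$ is at least
\begin{align*}
(F-\sigma-2FT_0/T)\|p_j\|=(B+\delta_x+2\gamma)\|p_j\|.
\end{align*}
Again \refeqn{window} holds for large $j$, so $\E\le KT/\lambda$.

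If $\delta_x\ge F-B$, there is a constant load $W=(B+\delta_x)u$ with $u\in\Sph^2$. Under this load $u\cdot e_v$ never decreases. Starting from $e_v(0)=u$, the error is unbounded for every admissible input.

\subsection{Proof of Proposition \ref{prop:main}, Part (ii)}\label{app:nec}
\setcounter{paragraph}{0}

We construct a load that visits all directions on shorter and shorter intervals. We then examine every way in which a sequence of increasingly accurate flights could behave.

\paragraph{The Load}
Let $u_1,u_2,\ldots$ be dense in $\Sph^2$, and choose $w_l\in\W$ with $u_l\cdot w_l=H(u_l)$. On $I_l=(2^{-l},2^{1-l}]$, set
\begin{align*}
mge_3-m\ddot x_d=w_l,\qquad\Delta_x=\delta_xu_l,\qquad\Delta_R=0.
\end{align*}
We claim that there is an $\epsilon_*>0$ such that, for every initial state and every admissible input,
\begin{align}
\max_{0\le t\le1}\|e_x(t)\|\ge2\epsilon_*.\label{eqn:claim}
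\end{align}

Suppose instead that this maximum tends to zero along a sequence of solutions, indexed by $k$. Let $\avg{\cdot}_l$ denote the average over $I_l$ with the symmetric triangular weight that vanishes at both ends. Then $\avg{\ddot e_x}_l$ is a fixed multiple of a second difference of $e_x$, so it tends to zero as $k\to\infty$. By \refeqn{ev} and $0\le f\le F$, for each $l$,
\begin{align}
\liminf_{k\to\infty}\avg{F(u_l\cdot b_k)_+}_l\ge H(u_l)+\delta_x.\label{eqn:need}
\end{align}
We will show that, along a subsequence in $k$, some $u\in\Sph^2$ satisfies
\begin{align}
\limsup_{l\to\infty}\limsup_{k\to\infty}\avg{F(u\cdot b_k)_+}_l\le H(u)+\delta^*.\label{eqn:have}
\end{align}
Letting $l\to\infty$ along indices with $u_l\to u$ then gives $\delta_x\le\delta^*$, a contradiction.

Let $\rho_k=\|J\Omega_k(0)\|$. After passing to a subsequence, either $\rho_k$ is bounded and $b_k(0)$ converges, or $\rho_k\to\infty$ and $y_k=(R_k,q_k)(0)$ converges to some $y_*=(R_*,q_*)$.

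\paragraph{Bounded Spin}
In the first case, the $b_k$ have a common Lipschitz constant on $[0,1]$. Choose $u$ orthogonal to $\lim b_k(0)$, with $H(u)\ge0$. The left side of \refeqn{have} is then zero.

\paragraph{Fast Spin with a Singular Limit}
Suppose that $\rho_k\to\infty$ and that the free motion from $y_*$ is not regular. Then the $J_i$ are distinct, and $h(q_*)=1/J_i$ for some $i$. By \refeqn{slow}, $n_k(t)\to n_*=R_*q_*$ and $h_k(t)\to1/J_i$ uniformly on $[0,1]$.

Fix $l$. For a smooth function $G$ on $\Sph^2$, integration by parts shows that $\avg{\frac d{dt}G(q_k)}_l$ is bounded in $k$. Dividing by $\rho_k$ and using \refeqn{qdot}, we get
\begin{align*}
\avg{(X\cdot\nabla G)(q_k)}_l\to0.
\end{align*}
Every weak limit point of the distributions of $q_k$ under $\avg{\cdot}_l$ is therefore invariant under the flow of $X$. It is also supported on the level $h=1/J_i$. That level consists of $\pm e_i$ and, for the intermediate moment, four orbits connecting these points. By the Poincar\'e recurrence theorem, the limit is concentrated on $\pm e_i$.

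Now $n_k\cdot b_k=e_3\cdot q_k$. If $i\ne3$, then $\avg{|n_*\cdot b_k|}_l\to0$, and we take $u=\pm n_*$. If $i=3$, then $\avg{1-(n_*\cdot b_k)^2}_l\to0$, and we take $u$ orthogonal to $n_*$. In both cases the left side of \refeqn{have} is zero, and the sign of $u$ can be chosen so that $H(u)\ge0$.

\paragraph{Fast Spin with a Regular Limit}
In the remaining case Lemma~\ref{lem:free} applies. Let $\nu_k=\rho_k\nu(y_k)$ and $\nu_*=\nu(y_*)\ne0$. By a diagonal argument, we may assume that for each $j\in\mathbb Z^2$ the sequence $|j\cdot\nu_k|$ either is bounded or tends to infinity. Let $\Lambda$ be the set of $j$ for which it is bounded. For $j\notin\Lambda$, $\avg{\exp(\mathrm i\,j\cdot\nu_kt)}_l\to0$ as $k\to\infty$. For $j\in\Lambda$, this average differs from $1$ by at most $2^{1-l}\sup_k|j\cdot\nu_k|$.

Since $\nu_k/\rho_k\to\nu_*$, every $j\in\Lambda$ satisfies $j\cdot\nu_*=0$. There are two possibilities.
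\begin{itemize}
\item Suppose that $\Lambda$ contains some $j_0\neq0$. Every integer vector orthogonal to $\nu_*$ is a rational multiple of $j_0$, so $\Lambda=\{j\mid j\cdot\nu_*=0\}$. Set $m_*=m_{\nu_*}$.
\item Suppose that $\Lambda=\{0\}$. Let $m_*$ be the Haar measure of $\Tor^2$. Comparing Fourier coefficients shows that $m_{\nu_k}\to m_*$ weakly.
\end{itemize}
In both cases, the Fourier coefficients of $m_*$ are $1$ on $\Lambda$ and $0$ elsewhere. Let $\mu$ be the image of $m_*$ under $\beta(y_*,\cdot)$. In the first case $\mu$ is the occupation measure of a regular free motion. In the second it is a weak limit of such measures, because $\beta(y_k,\cdot)\to\beta(y_*,\cdot)$ uniformly. Hence $r(\mu)\le\delta^*$.

Let $G$ be continuous on $\Sph^2$. Approximating $G(\beta(y_*,\cdot))$ uniformly by trigonometric polynomials and using \refeqn{shadow}, we obtain
\begin{align*}
\lim_{l\to\infty}\limsup_{k\to\infty}\Big|\avg{G(b_k)}_l-\int G\,d\mu\Big|=0.
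\end{align*}
Therefore a minimizer $u$ in \refeqn{r} satisfies \refeqn{have}. This completes the proof of \refeqn{claim}.

\paragraph{Smoothing}
Extend $\ddot x_d$ and $\Delta_x$ with period one, and convolve them with a smooth probability density of small support. They remain admissible by convexity. We can arrange that the load changes by at most $m\epsilon_*$ in $L^1[0,1]$. For the same input and the same initial values of $(e_x,e_v,R,\Omega)$, the position error then changes by at most $\epsilon_*$ over a period. Since \refeqn{claim} holds for all initial states, it applies to every period. This proves (ii).

\subsection{Proof of Proposition \ref{prop:rate}}\label{app:rate}
\setcounter{paragraph}{0}

The lower bound comes from testing the translational equation against vectors that are nearly orthogonal to the thrust. The upper bound comes from two linear designs. The constants $C$, and those implied by $\lesssim$ and $\gtrsim$, depend only on the four ratios in the statement. Let $\kappa=F/mg$ and $\varphi=f/mg\in[0,\kappa]$.

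\paragraph{Test Inequality}
For the lower bound take $\Delta_R=0$. In this proof, let $\nu=RJ\Omega/J_1$. Since $J_1=J_2$,
\begin{align*}
\ddot e_x/g=e_3+\Delta_x/mg-\varphi b,\quad\dot b=\nu\times b,\quad\|\dot\nu\|\le\alpha.
\end{align*}
Under the rate limit, eventually $\|\nu\|\le\omega_1=2\max\{1,J_3/J_1\}\omega$.

The disturbance is defined on consecutive blocks of a fixed length, each time as a function of the state at the start of the block. This recursion is well defined for a causal controller. It suffices to consider a block on which $\|\nu\|\le\omega_1$. Shift it to start at $t=0$, and let $\zeta$ be the maximum of $\|e_x\|/g$ on it.

Let $T$ be at most the block length, and let $a(t)\in\Re^3$ be smooth. On $[0,T]$, set
\begin{align*}
\chi=\sin^2(\pi t/T),\qquad p=\chi a,\qquad\Delta_x=\delta_x\,p/\|p\|.
\end{align*}
Take $\Delta_x=0$ where $p=0$ and on the rest of the block. Suppose that, on $[0,T]$,
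\begin{align}
|a\cdot b|\le\frac{\eta}{2\kappa}\|a\|.\label{eqn:orth}
\end{align}
Both $p$ and $\dot p$ vanish at $0$ and $T$. Integrating $p\cdot\ddot e_x$ by parts twice gives
\begin{align}
&C\zeta T\Big(\frac{\|a\|_\infty}{T^2}+\frac{\|\dot a\|_\infty}{T}+\|\ddot a\|_\infty\Big)\nonumber\\
&\qquad\qquad\ge\int_0^T\chi\Big(a\cdot e_3+\frac\eta2\|a\|\Big)dt.\label{eqn:test}
\end{align}

\paragraph{Effect of the Rate Limit}
Use blocks of length $T=\eta/(2\kappa\omega_1)$. Let $a$ be a constant unit vector orthogonal to $b(0)$, with $a\cdot e_3\ge0$. Then \refeqn{orth} holds, and \refeqn{test} gives $\zeta\gtrsim\eta T^2$. Hence
\begin{align}
\E(\omega)\gtrsim g\eta^3/\omega^2.\label{eqn:low1}
\end{align}

\paragraph{Effect of the Moment Limit}
Now use blocks of length $T_\alpha=\sqrt{\eta/(\kappa\alpha)}$. Let $b_0(t)=\exp(t\hat\nu(0))b(0)$. Then $\|b-b_0\|\le\alpha t^2/2$, so \refeqn{orth} holds whenever $a\cdot b_0=0$. Let $\nu_0=\|\nu(0)\|$, and let $S$ be the sine of the angle between $\nu(0)$ and $b(0)$, with $S=0$ if $\nu_0=0$. Thus $\|\dot b_0\|=S\nu_0$ and $\|\ddot b_0\|=S\nu_0^2$.

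Suppose first that $\nu_0T_\alpha\le4\pi$ or $S\le\sqrt\eta$. Take $T=T_\alpha$ and $a=\pm e_i\times b_0$. Since
\begin{align*}
\sum_{i=1}^3\|e_i\times b_0\|\ge\sum_{i=1}^3\|e_i\times b_0\|^2=2,
\end{align*}
we can choose $i$ so that $\int\chi\|a\|\ge T/3$. Choose the sign so that $\int\chi\,a\cdot e_3\ge0$. Using $2S\nu_0/T\le T^{-2}+S\nu_0^2$ in \refeqn{test}, we obtain
\begin{align*}
\zeta\gtrsim\frac{\eta}{T_\alpha^{-2}+S\nu_0^2}\gtrsim\min\Big\{\frac{\eta^2}\alpha,\frac{\sqrt\eta}{\omega^2}\Big\}.
\end{align*}

Suppose next that $\nu_0T_\alpha>4\pi$ and $S>\sqrt\eta$. Take $T=4\pi/\nu_0$ and $a=e_3-(e_3\cdot b_0)b_0$. This function has period $T/2$. With $n_3=e_3\cdot\nu(0)/\nu_0$, the mean of $\|a\|^2$ over a period is
\begin{align*}
A^2=n_3^2S^2+(1-n_3^2)(1-S^2/2)\ge S^2/2.
\end{align*}
We have $\|\dot a\|\le2S\nu_0$ and $\|\ddot a\|\le4S\nu_0^2$, and so $\|a\|\le A+4\pi S\lesssim A$. Moreover, $a\cdot e_3=\|a\|^2$ and $\chi(t)+\chi(t+T/2)=1$, which give $\int\chi\,a\cdot e_3=TA^2/2$. Now \refeqn{test} yields
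\begin{align*}
\zeta\gtrsim A/\nu_0^2\gtrsim\sqrt\eta/\omega^2.
\end{align*}

Together, the two cases give $\E(\omega)\gtrsim g\min\{\eta^2/\alpha,\sqrt\eta/\omega^2\}$. Adding \refeqn{low1} proves the lower bound in \refeqn{law}.

\paragraph{Reduction to Zero Initial Error}
For the upper bound, use the moment law \refeqn{M}, with $\epsilon_0$ so small that also $\kappa\|b-b_d\|\le\eta$. The maneuvers of Section~\ref{sec:track} bring the copy, at a finite time $t_0$, to rest at $R_d=I$ or onto any prescribed free motion.

Given any position and velocity at $t_0$, there is a curve $x_0(t)$ with these initial values that satisfies $\|\ddot x_0\|\le g\eta$ and vanishes after a finite time. Thus $z=(e_x-x_0)/g$ can be given any initial values $z(t_0),\dot z(t_0)$, and eventually $e_x=gz$. As long as $\sigma\le f\le F-\sigma$ and $\|M_d\|\le M_*$,
\begin{align}
\ddot z=e_3+D-\varphi b_d,\qquad\|D\|\le3\eta,\label{eqn:z}
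\end{align}
where $D=\Delta_x/mg-\ddot x_0/g-\varphi(b-b_d)$. In both designs below, $f$ and $M_d$ are continuous for $t\ge t_0$, and \refeqn{z} keeps them strictly inside their limits. So \refeqn{z} holds for all $t\ge t_0$. Since $e_\Omega\to0$, the rate limit follows from $\|\Omega_d\|\le\omega$.

\paragraph{Tilting}
Start from rest at $R_d=I$, with $z(t_0)=\dot z(t_0)=0$. For $\ell>0$, let the controller state $a\in\Re^3$ satisfy $a(t_0)=\dot a(t_0)=0$ and
\begin{align*}
\ddot a=\ell^4z+4\ell^3\dot z-6\ell^2a-4\ell\dot a.
\end{align*}
Let $\varphi=\|e_3+a\|$, and let $R_d$ be the smallest rotation that takes $e_3$ to $(e_3+a)/\varphi$. This is a smooth function of $a$ near zero, and \refeqn{z} becomes $\ddot z=D-a$.

In the time $\ell t$, the variables $(\ell^2z,\ell\dot z,a,\dot a/\ell)$ obey a fixed linear system, driven by $D$, all of whose eigenvalues equal $-1$. These variables and $\ddot a/\ell^2$ are therefore bounded by $C\eta$. For small $\eta_0$, it follows that
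\begin{align*}
|\varphi-1|\le C\eta,\quad\|\Omega_d\|\le C\eta\ell,\quad\|M_d\|\le CJ_1\eta\ell^2.
\end{align*}
All limits hold strictly if $\ell$ is a small constant multiple of $\min\{\sqrt{\alpha/\eta},\omega/\eta\}$. Since $\|z\|\le C\eta/\ell^2$,
\begin{align}
\E(\omega)\lesssim g(\eta^2/\alpha+\eta^3/\omega^2).\label{eqn:up1}
\end{align}

\paragraph{Coning}
Let $k=\sqrt\eta$ and $\nu_0=\omega\min\{1,J_3/J_1\}$. For $t\ge t_0$, let the copy follow the free motion with $R_dJ\Omega_d=J_1\nu_0e_3$ and
\begin{align*}
b_d=\frac{e_3+ku(s)}{\sqrt{1+k^2}},\qquad u(s)=(\cos s,\sin s,0),
\end{align*}
where $\dot s=\nu_0$. Then $M_d=0$ and $\|\Omega_d\|\le\omega$. Define a scalar input $\xi$ and a vector $y$ by
\begin{gather*}
\varphi=\sqrt{1+k^2}\,(1+k\xi),\\
\nu_0^2z=ku(s)+\diag(k^2,k^2,k)\,y.
\end{gather*}
With primes denoting derivatives in $s$, \refeqn{z} becomes
\begin{align*}
y''=\tilde D-\xi\,(e_3+u(s)),\qquad\|\tilde D\|\le3.
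\end{align*}
This system contains no parameters. Choose $x_0$ so that $y=y'=0$ at $t_0$.

Put $Y=e^{-\mathrm is}(y_1+\mathrm iy_2)$ and $V=e^{-\mathrm is}(y_1'+\mathrm iy_2')$. Apart from bounded forcing terms,
\begin{align*}
Y'=-\mathrm iY+V,\qquad V'=-\mathrm iV-\xi,\qquad y_3''=-\xi.
\end{align*}
This is a time-invariant real system of dimension six. Over $\mathbb C$ it consists of three Jordan blocks of size two, with the distinct eigenvalues $-\mathrm i$, $\mathrm i$, and $0$, and $\xi$ enters at the end of each chain. It is controllable by the Hautus test.

Fix a stabilizing linear feedback for $\xi$. Then $\|y\|$ and $|\xi|$ are bounded by an absolute constant. Hence $|\varphi-1|\le C\sqrt\eta$, and the thrust limits hold strictly for small $\eta_0$. Also $\|z\|\le Ck/\nu_0^2$, so that
\begin{align*}
\E(\omega)\lesssim g\sqrt\eta/\omega^2.
\end{align*}
Together with \refeqn{up1}, this proves the upper bound in \refeqn{law}.

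\end{document}
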